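# Min-Max Confidence Intervals, up to Constants, for Local Modelling under Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a function value can be guaranteed when only moment bounds on the noise are known. The function belongs to a given Hölder class, of any order and in any dimension. The design is fixed but arbitrary. The noise terms are independent and centred, and each obeys a known convex moment bound, for instance a variance bound. For every $\delta<1/4$, we show that the shortest fixed-length confidence interval of level $1-\delta$ is given by an explicit modulus of continuity at $\log(1/\delta)$, up to constant factors in its value and in its argument. The constants depend only on the dimension and the order of smoothness. The bound is attained by a trimmed average of linear estimates, each using a bounded number of observations. For scalar functions with Lipschitz derivative, it is also attained by a median of linear estimates that can be computed in polynomial time.

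## 1 Introduction: Guaranteed Error Bounds

Roll, Nazin and Ljung [1] choose the weights of a local estimate by minimizing a bound on its mean square error (MSE) for the design points actually available. They assume independent noise with known variances, and they stress that a confidence interval has to rest on a guaranteed bound. An MSE bound, however, gives intervals of length proportional to $\delta^{-1/2}$ at level $1-\delta$, and no linear estimate can avoid this dependence. This leads to the question:

- For a given design, and with only moment information about the noise, how short can a guaranteed confidence interval be?

For Gaussian noise the answer is known. Linear estimates of the type used in [1] go back to Sacks and Ylvisaker [2]. They are nearly optimal, and the length is governed by a modulus of continuity; see Donoho [3] and Armstrong and Kolesár [4]. Juditsky and Nemirovski [5] and Polyanskiy and Wu [6] extend this theory to other convexly parametrized models. A bound on a central moment does not give such a model, since mixing two laws with different means increases the variance.

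Under moment conditions, the estimation of a single mean is well understood; see Catoni [7], Devroye et al. [8] and, for general moment functions, van Parys and Zwart [9]. Li and Neykov [10] treat regression with integrated loss and random design. The closest result known to us is due to Ben-Hamou and Guyader [11]. They obtain optimal pointwise deviation bounds under finite variance for Lipschitz functions, when the design is drawn from a law that puts mass at least a constant times $\varepsilon^d$ on each $\varepsilon$-ball centred in its support. Their estimator takes a median over equal parts of the sample. Such a split is not suitable for an irregular design, where a few observations may be irreplaceable.

Here we answer the question, up to constants, for all fixed designs, all Hölder classes and all convex moment conditions. The proof starts from a deterministic fact. By Fefferman's finiteness principle [12], a bounded number of observations is nearly as informative as all of them when the noise is *unknown but bounded*. We solve a sequence of such bounded-noise problems, making an observation less trusted each time it is used. The resulting sparse estimates overlap, and most of them are individually very noisy. We show that their average is nevertheless accurate, even after an adversary deletes some of the observations.

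Section 2 states the problem and defines the modulus. Section 3 constructs the estimator, and Section 4 proves its optimality. Examples, extensions and conclusions follow in Sections 5–7.

## 2 Linear Estimates and the Modulus of Continuity

We estimate $f(x_0)$ from

$$y_k=f(x_k)+e_k,\qquad k=1,\dots,N. \tag{1}$$

The points $x_0,\dots,x_N\in\mathbf R^d$ are fixed and may coincide. Put $\tilde x_k=x_k-x_0$. The function lies in a known convex class $\mathcal F$ with $\mathcal F=-\mathcal F$. The main case is the Hölder class

$$\mathcal F_L^s=\{f\in C^r(\mathbf R^d):\ |\partial^\beta f(x)-\partial^\beta f(x')|\le L|x-x'|^{s-r}\ \text{ for } |\beta|=r\},$$

where $s,L>0$ and $r=\lceil s\rceil-1$. The class in [1] has $d=1$ and $s=2$.

The noise terms are independent and satisfy

$$Ee_k=0,\qquad E\psi_k(|e_k|/\sigma_k)\le1. \tag{2}$$

Here $\sigma_k>0$ is known, and $\psi_k:[0,\infty)\to[0,\infty)$ is a known convex function with $\psi_k(0)=0$ and $\psi_k(1)=1$. In particular, $\psi_k(u)/u$ is nondecreasing. A variance bound corresponds to $\psi_k(u)=u^2$.

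An estimator $\hat f$ has *radius* $\rho$ at level $1-\delta$ if $P(|\hat f-f(x_0)|>\rho)\le\delta$ for all $f\in\mathcal F$ and all noise laws obeying (2). Let $\rho(\delta)$ be the infimum of such radii over all estimators.

Under variance bounds, a linear estimate $\sum\alpha_ky_k$ has radius at least

$$v=\Big(\frac1{4\delta}\sum_k\alpha_k^2\sigma_k^2\Big)^{1/2},\qquad \delta\le1/8. \tag{3}$$

To see this, take $f=0$, and let $\alpha_ke_k$ equal $\pm v$ with probability $\alpha_k^2\sigma_k^2/(2v^2)$ each, and zero otherwise. Exactly one term is then nonzero with probability at least $4\delta(1-4\delta)\ge2\delta$.

To describe what nonlinear estimates can do, define

$$\tau_k(c)=\begin{cases}\displaystyle\sup_{u\ge1}\ \min\Big\{\frac u{\psi_k(u)},\ u\sqrt{\frac c{\psi_k(u)}}\Big\},&0<c\le1,\\[2mm] \psi_k^{-1}(\mathrm e^{c-1}),&c\ge1.\end{cases} \tag{4}$$

Both expressions give $\tau_k(1)=1$. The function $\tau_k$ is positive and nondecreasing, and $\tau_k(c)/\sqrt c$ is nonincreasing on $(0,1]$. As Theorem 4.3 will show, the noise can hide a shift of order $\sigma_k\tau_k(c)$ in $y_k$ at a cost $c$ in log-probability.

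Table 1: The function $\tau$ for some moment conditions.

| $\psi(u)$ | $\tau(c)$ for $c\le1$ | $\tau(c)$ for $c\ge1$ |
|---|---|---|
| $u^p$, $1\le p\le2$ | $c^{1-1/p}$ | $\mathrm e^{(c-1)/p}$ |
| $u^p$, $p\ge2$ | $\sqrt c$ | $\mathrm e^{(c-1)/p}$ |
| $(\mathrm e^{u^2}-1)/(\mathrm e-1)$ | $\sqrt c$ | of order $\sqrt c$ |

For tolerances $t\in(0,\infty)^N$ and $D\subset\{1,\dots,N\}$, put

$$\omega_D(t)=\sup\{f(x_0):\ f\in\mathcal F,\ |f(x_k)|\le t_k\text{ for }k\in D\}.$$

Write $\omega(t)$ when $D$ contains all indices. Our modulus is

$$\Omega(K)=\sup\Big\{\omega(t):\ t_k=\sigma_k\tau_k(c_k),\ c_k>0,\ \sum_kc_k\le K\Big\}. \tag{5}$$

Under variance bounds this reads

$$\Omega(K)=\sup\Big\{f(x_0):\ f\in\mathcal F,\ \sum_k\phi\Big(\frac{|f(x_k)|}{\sigma_k}\Big)\le K\Big\},\qquad \phi(u)=\begin{cases}u^2,&u\le1,\\1+2\log u,&u\ge1.\end{cases}$$

The Gaussian modulus of [3] has $\phi(u)=u^2$ throughout.

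## 3 A Min-Max Average of Sparse Estimates

We say that the problem has the *finiteness property* with constants $(m,A)$ if

$$\min_{\#D\le m}\omega_D(t)\le A\,\omega(t)\qquad\text{for all }t\in(0,\infty)^N. \tag{6}$$

Theorem 4.4 verifies this for Hölder classes, uniformly in the design.

If the noise were bounded by $|e_k|\le t_k$, the worst-case error of the weights $\alpha$ would be

$$U(\alpha,t)=\sup_{f\in\mathcal F}\Big|\sum_k\alpha_kf(x_k)-f(x_0)\Big|+\sum_k|\alpha_k|t_k .$$

The next fact is classical in optimal recovery [13].

**Lemma 3.1** *The minimum of $U(\alpha,t)$ over weights supported in $D$ equals $\omega_D(t)$.*

*Proof:* Clearly $\omega_D(t)\le U(\alpha,t)$ for such weights, so assume $\omega_D(t)<\infty$. The function

$$z\mapsto\sup\{f(x_0):\ f\in\mathcal F,\ |f(x_k)-z_k|\le t_k\text{ for }k\in D\}$$

on $\mathbf R^D$ is concave, nonnegative near $0$ and finite at $0$. It therefore has a supergradient $\alpha$ at $0$. For $f\in\mathcal F$, the choice $z_k=f(x_k)-t_k\operatorname{sign}\alpha_k$ gives

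$$f(x_0)\le\omega_D(t)+\sum\alpha_kf(x_k)-\sum|\alpha_k|t_k .$$

Apply this to both $f$ and $-f$. ∎

Assume (6), fix an integer $n\ge1$, and put $q=\lceil N/(4mn)\rceil$. For the *rounds* $i=1,\dots,4nq$, do the following.

1. Set $c_k^i=(1+\#\{i'<i:\alpha_k^{i'}\ne0\})/q$ and $t_k^i=\sigma_k\tau_k(c_k^i)$.
2. Let $\alpha^i$ minimize $U(\alpha,t^i)$ among the weights with at most $m$ nonzero entries.

Raising the price of a resource whenever it is used is a familiar device for packing problems [14]. Here $\sum_kc_k^i\le(N+4mnq)/q\le8mn$. Hence (5), (6) and Lemma 3.1 give

$$\Delta:=\max_iU(\alpha^i,t^i)\le A\,\Omega(8mn). \tag{7}$$

The weights and $\Delta$ do not depend on $y$, and they are found without computing $\Omega$.

Round $i$ *uses* $k$ if $\alpha_k^i\neq0$. At the $l$-th use of $k$ we have $c_k^i=l/q$. Divide the rounds that use $k$, in their order, into *blocks* $\lambda_{k,0},\lambda_{k,1},\dots$ of $q$ rounds each, the last one possibly shorter. Blocks with different labels count as distinct.

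Give a set $J$ of rounds the mass $\nu(J)=\#J/q$. The total mass is $4n$, each block has mass at most $1$, and each round lies in at most $m$ blocks.

For a set $S$ of at most $2n$ blocks, let $J(S)$ be the set of rounds that lie in no block of $S$. Then $\nu(J(S))\ge2n$. The estimator is

$$\hat f=\min_{\#S\le n}\ \max_{\#S'\le n}\ \bar y(S\cup S'),\qquad \bar y(S)=\frac1{\#J(S)}\sum_{i\in J(S)}\sum_k\alpha_k^iy_k . \tag{8}$$

Stability of an average under deletions is called resilience in [15], and min-max robust estimators appear in [16]. In (8), deleting one block removes many dependent terms at once, and this is the difficulty that the proof has to handle.

## 4 Optimality of the Approach

**Theorem 4.1** *Let $\mathcal F=\mathcal F_L^s$. There is a constant $C$, depending only on $d$ and $s$, such that for every fixed design, every $x_0$, all noise conditions (2) and all $0<\delta<1/4$,*

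$$\frac18\,\Omega\Big(\log\frac1{4\delta}\Big)\ \le\ \rho(\delta)\ \le\ C\,\Omega\Big(C\log\frac1\delta\Big). \tag{9}$$

**Remark.** Where $\Omega$ grows at most polynomially, (9) determines the radius up to a constant factor. In general, it determines the exponent $\log(1/\delta)$ that goes with a given radius, allowing constant factors in both.

Theorem 4.1 follows from the next three theorems, with $n=\lceil4\log(2/\delta)\rceil\le7\log(1/\delta)$.

**Theorem 4.2** *Suppose that $\mathcal F$ is convex and symmetric and satisfies (6). For every $f\in\mathcal F$ and all independent noise obeying (2), the estimator (8) satisfies*

$$P\big(|\hat f-f(x_0)|>1000\,m^{3/2}\Delta\big)\le2\mathrm e^{-n/4}.$$

*Proof:* The cases $\Delta=0$ and $\Delta=\infty$ are trivial. Ignore observations that are never used. Put $z_k=e_k/\sigma_k$ and $w_k^i=\alpha_k^i\sigma_k/\Delta$. By (7),

$$\Big|\sum_k\alpha_k^iy_k-f(x_0)-\Delta\sum_kw_k^iz_k\Big|\le\Delta,\qquad \sum_k|w_k^i|\,\tau_k(c_k^i)\le1. \tag{10}$$

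The *first part* of $\sum_kw_k^iz_k$ consists of the terms with $i\in\lambda_{k,0}$. The remaining terms form the *later part*. Define

$$\gamma_k=\nu(\lambda_{k,0})\in(0,1],\qquad a_k=\frac{\gamma_k}{\tau_k(\gamma_k)},\qquad H(x)=\min\{|x|,x^2\}.$$

Note that $\sum_k\gamma_k\le4mn$.

*Step 1: two basic bounds.* For $u\ge1$, (4) shows that either $\tau_k(\gamma_k)\ge u/\psi_k(u)$ or $\tau_k(\gamma_k)\ge u\sqrt{\gamma_k/\psi_k(u)}$. In both cases $H(a_ku)\le\gamma_k\psi_k(u)$. For $u\le1$ it follows that $H(a_ku)\le H(a_k)\le\gamma_k$. Thus

$$EH(a_kz_k)\le2\gamma_k. \tag{11}$$

At the $l$-th use of $k$, with $l\le q\gamma_k$, we have by (10)

$$|w_k^i|\le\frac1{\tau_k(l/q)}\le\frac{\sqrt{q\gamma_k/l}}{\tau_k(\gamma_k)}. \tag{12}$$

A sum of $l^{-1/2}$ over $b$ distinct positive integers is at most $2\sqrt b$. Therefore, for any set $J$ of rounds,

$$\frac1q\sum_{i\in J\cap\lambda_{k,0}}|w_k^i|\le2a_k\sqrt{\frac{\nu(J\cap\lambda_{k,0})}{\gamma_k}}. \tag{13}$$

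*Step 2: few blocks are bad.* Let $R\ge1$. Call $\lambda_{k,0}$ *bad* if $a_k|z_k|>R$. For $j\ge1$, call $\lambda_{k,j}$ *bad* if $|z_k|>R\tau_k(j)$. Since $c_k^i>j$ on $\lambda_{k,j}$, (10) gives

$$\text{a round in no bad block has a later part of absolute value at most }R. \tag{14}$$

By (11), $\lambda_{k,0}$ is bad with probability at most $2\gamma_k/R$. By Markov's inequality and convexity, $\lambda_{k,j}$ is bad with probability at most $\mathrm e^{1-j}/R$ for $j\ge1$. If $k$ has more than one block, then $\gamma_k=a_k=1$, and the thresholds for $|z_k|$ are nondecreasing in $j$.

The number $B_k$ of bad blocks of $k$ therefore satisfies $P(B_k\ge j+1)\le\gamma_k\mathrm e^{1-j}/R$ for all $j\ge0$. Summing,

$$E\mathrm e^{B_k/2}=1+\sum_{j\ge0}\big(\mathrm e^{(j+1)/2}-\mathrm e^{j/2}\big)P(B_k\ge j+1)\le1+\frac{\mathrm e^{3/2}\gamma_k}R .$$

The $B_k$ are independent, so the set $S^*$ of bad blocks obeys

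$$P(\#S^*\ge x)\le\exp(18mn/R-x/2). \tag{15}$$

Take $R=72m$. Then $\#S^*\le n$ with probability at least $1-\mathrm e^{-n/4}$.

*Step 3: the first parts, uniformly over deletions.* Let $\xi_k=a_kz_k\mathbf 1\{a_k|z_k|\le R\}$. From (11) and $Ez_k=0$,

$$|\xi_k|\le R,\qquad |E\xi_k|\le2\gamma_k,\qquad E\xi_k^2\le2R\gamma_k .$$

Define

$$\beta_k(S)=\frac1{qa_k}\sum_{i\in J(S)\cap\lambda_{k,0}}w_k^i,\qquad Z=\max_{\#S\le2n}\Big|\sum_k\beta_k(S)\xi_k\Big| .$$

By (13), $|\beta_k(S)|\le2$. Let $\varepsilon_k$ be independent random signs, and put $Y(S)=\sum_k\varepsilon_k\beta_k(S)\xi_k$. Centring and symmetrization give

$$EZ\le16mn+2E\max_{\#S\le2n}|Y(S)|. \tag{16}$$

Condition on $\xi$. Put $V=\sum_k\xi_k^2$, and give each block $\lambda$ the weight

$$\mu(\lambda)=\sum_k\frac{\nu(\lambda\cap\lambda_{k,0})}{\gamma_k}\,\xi_k^2 .$$

Each round lies in at most $m$ blocks, so $\sum_\lambda\mu(\lambda)\le mV$. If $S\subset S'$, then $J(S)\setminus J(S')$ is covered by the blocks of $S'\setminus S$. Hence (13) yields

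$$\sum_k\big(\beta_k(S)-\beta_k(S')\big)^2\xi_k^2\le4\sum_{\lambda\in S'\setminus S}\mu(\lambda). \tag{17}$$

Let $\Lambda_j$ consist of the $2n4^j$ blocks of largest weight, or of all blocks if there are fewer. Put $S_j=S\cap\Lambda_j$, so that

$$Y(S)=Y(S_0)+\sum_{j\ge1}\big(Y(S_j)-Y(S_{j-1})\big).$$

A block outside $\Lambda_{j-1}$ has weight at most $mV/(2n4^{j-1})$. By (17), the term with index $j\ge1$ is a sum of random signs with variance at most $16mV4^{-j}$. The same bound holds for $j=0$, where the variance is at most $4V$.

The term with index $j$ is determined by $S_j$, which has at most $(\mathrm e4^j)^{2n}$ possible values. The largest absolute value among $M$ sums of random signs, each of variance at most $v$, has expectation at most $\sqrt{2v\log(2M)}$. Here $\log(2M)\le4n(1+j)$, so

$$E\Big[\max_{\#S\le2n}|Y(S)|\ \Big|\ \xi\Big]\le8\sqrt{2mnV}\sum_{j\ge0}2^{-j}\sqrt{1+j}\le24\sqrt{2mnV}.$$

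Since $EV\le8Rmn=576m^2n$, (16) gives $EZ\le16mn+1630\,m^{3/2}n$.

The variable $Z$ is a 2-Lipschitz function of each of the independent $\xi_k$. Its Doob martingale differences $d_k$ thus satisfy $|d_k|\le4R$ and have conditional variance at most $4E\xi_k^2\le8R\gamma_k$. The inequality $\mathrm e^x\le1+x+x^2$ for $|x|\le1$ then gives

$$E\exp\frac{Z-EZ}{4R}\le\exp\sum_k\frac{\gamma_k}{2R}\le\mathrm e^{n/36}.$$

Consequently $Z\le EZ+2Rn$ with probability at least $1-\mathrm e^{-n/4}$.

*Step 4: conclusion.* Suppose that the events of Steps 2 and 3 both occur. Let $S\supset S^*$ with $\#S\le2n$. The first parts of the rounds in $J(S)$ then add up to $q\sum_k\beta_k(S)\xi_k$. By (10), (14) and $\#J(S)\ge2nq$,

$$|\bar y(S)-f(x_0)|\le\Delta\Big(1+R+\frac Z{2n}\Big)\le1000\,m^{3/2}\Delta .$$

Choosing $S=S^*$ in (8) bounds $\hat f$ from above. Choosing $S'=S^*$, for each $S$, bounds it from below. ∎

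The lower bound is an application of Le Cam's two-point method.

**Theorem 4.3** *For every convex symmetric class and $0<\delta<1/4$, we have $\rho(\delta)\ge\frac18\Omega(\log\frac1{4\delta})$.*

*Proof:* Fix $k$ and $c>0$, and drop the index. We construct a random variable $W$ with three properties:

- $EW\ge\tau(c)/8$;
- $E\psi(|W-EW|)\le1$;
- the laws of $W$ and $-W$ have Hellinger affinity at least $\mathrm e^{-c/2}$.

By convexity and Jensen's inequality, the second property holds if $E\psi(2|W-b|)\le1$ for some constant $b$.

Let $c\le1$. As $u/\psi(u)$ is nonincreasing, the supremum in (4) is attained at some $u\ge1$ with $c\psi(u)\le1$, and $\tau(c)=u\sqrt{c/\psi(u)}$. Put $\pi=1/\psi(u)$ and $\eta=\sqrt{c\psi(u)}/2$. Let $W=\pm u/2$ with probabilities $\pi(1\pm\eta)/2$, and $W=0$ otherwise. Then $EW=\tau(c)/4$, and $b=0$ works. The affinity is

$$1-\pi+\pi\sqrt{1-\eta^2}\ge1-c/4\ge\mathrm e^{-c/2}.$$

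Let $c>1$. Put $u=\tau(c)$ and $\pi=\mathrm e^{1-c}/4$. Let $W=-u/4$ with probability $\pi$, and $W=u/4$ otherwise. Then $EW\ge u/8$, and $b=u/4$ works. The squared affinity is $4\pi(1-\pi)\ge\mathrm e^{-c}$.

Now take $g\in\mathcal F$ with $|g(x_k)|\le\sigma_k\tau_k(c_k)$ and $\sum c_k\le K=\log\frac1{4\delta}$. With independent $W_k$ as above, consider the two models

$$y_k=\pm\frac{g(x_k)}{8\,EW_k}\,W_k,\qquad k=1,\dots,N.$$

They satisfy (1) and (2) with $f=\pm g/8$. Their squared affinity is at least $\mathrm e^{-K}=4\delta$, so their total variation distance is at most $\sqrt{1-4\delta}<1-2\delta$. An estimator with radius less than $g(x_0)/8$ would force this distance to be at least $1-2\delta$. ∎

**Remark.** For $\psi_k(u)=u^2$, the bound remains true if the variances must equal $\sigma_k^2$, as in [1]. The two models have the same variances, and one may add the same independent Gaussian noise to both.

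We next use the following theorem of Fefferman [12], which belongs to a line of work begun by Brudnyi and Shvartsman; see [17] for its history. Let $r\ge1$ and $0<\theta\le1$. Norm $C^{r,\theta}(\mathbf R^d)$ by the maximum of the sup norms of the derivatives of order at most $r$ and the $\theta$-Hölder seminorms of those of order $r$.

> There are $k^\#$ and $A_0$, depending only on $r$ and $d$, with the following property. Let $Q\subset\mathbf R^d$ be finite, $h:Q\to\mathbf R$, $\kappa:Q\to[0,\infty)$ and $M>0$. Suppose that for each subset of at most $k^\#$ points of $Q$, some function of norm at most $M$ is within $\kappa$ of $h$ on that subset. Then some function of norm at most $A_0M$ is within $A_0\kappa$ of $h$ on all of $Q$.

**Theorem 4.4** *The class $\mathcal F_L^s$ satisfies (6) for every design and every $x_0$, with $m$ and $A$ depending only on $d$ and $s$. For $d=1$ and $s=2$, one can take $m=2$.*

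*Proof:* By translation and scaling, let $x_0=0$ and $L=1$. Take any $a$ with $0<a<\min_{\#D\le m}\omega_D(t)$, where $m$ is specified in each case below. For each such $D$ there is $g_D\in\mathcal F_1^s$ with $g_D(0)=a$ and $|g_D(x_k)|\le t_k$ for $k\in D$. We must show that $\omega(t)\ge a/A$.

*The case $s\le1$.* Take $m=1$. Then $a\le t_k+|x_k|^s$ for all $k$, and the function $(a-|x|^s)_+$ gives $\omega(t)\ge a$.

*The case $s>1$.* Take $m=k^\#$. Let $\chi$ be a fixed smooth, compactly supported function that equals $1$ on the unit ball. Put $G_D(x)=\varepsilon^sg_D(x/\varepsilon)\chi(x)$. The function $\varepsilon^sg_D(\cdot/\varepsilon)$ lies in $\mathcal F_1^s$, and its derivatives of order at most $r$ at the origin tend to zero with $\varepsilon$. For small $\varepsilon$, the finitely many $G_D$ therefore have norm at most some $M=M(d,s)\ge1$, and all $\varepsilon x_k$ lie in the unit ball.

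Apply Fefferman's theorem on $Q=\{0,\varepsilon x_1,\dots,\varepsilon x_N\}$. At $0$, take $h=\varepsilon^sa$ and $\kappa=0$. At $\varepsilon x_k\ne0$, take $h=0$ and $\kappa=\varepsilon^s\min\{t_l:x_l=x_k\}$. Let $G$ be the resulting function, and put $A=M\max\{A_0,1\}$.

Then $g(x)=\varepsilon^{-s}G(\varepsilon x)/A$ lies in $\mathcal F_1^s$ and has $g(0)=a/A$. It satisfies $|g(x_k)|\le t_k$ whenever $x_k\neq0$. If $x_k=0$, the same inequality follows from $a\le t_k$, which is given by $D=\{k\}$.

*The case $d=1$, $s=2$, with $m=2$.* For a slope $b$, put $\ell(b)=\max\{\sqrt a/8,\,|b|/64\}$. We claim that for every $g\in\mathcal F_1^2$ with $g(0)=a$ there is $b$ such that

$$|g(x)|\ge|a+bx|/4\qquad\text{for }|x|\le\ell(b). \tag{18}$$

Write $p=g'(0)$. If $|p|\le4\sqrt a$, Taylor's formula gives (18) with $b=0$.

Otherwise, $g'$ lies between $p/2$ and $3p/2$ on $\{|x|\le|p|/2\}$. Since $p^2/4>a$, $g$ has a zero $\zeta$ in this interval. The secant slope $b=-a/\zeta$ also lies between $p/2$ and $3p/2$. Thus $\ell(b)\le|p|/2$, and on the interval

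$$|g(x)|\ge|p||x-\zeta|/2\ge|a+bx|/3 .$$

This proves the claim. Now define

$$I_k=\{b:|a+bx_k|\le4t_k\}\cup\{b:\ell(b)<|x_k|\}.$$

The first set is convex. The second is empty unless $|x_k|>\sqrt a/8$. In that case it equals $(-64|x_k|,64|x_k|)$ and contains the centre $-a/x_k$ of the first. So $I_k$ is an interval.

By (18), applied to the functions $g_D$, any two of these intervals intersect. Hence they all share a point $b$. Put $G(x)=(a+bx)\chi(x/\ell(b))$, where now $\chi$ is smooth and supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi(0)=1$. Then $G(0)=a$ and $|G(x_k)|\le4t_k$ for all $k$. Since $|b|\le64\ell(b)$ and $a\le64\ell(b)^2$, $|G''|$ is bounded by a universal constant. Dividing $G$ by a universal constant completes the proof. ∎

Direct evaluation of (8) requires a search over sets of blocks. In the setting of [1] this can be avoided.

**Theorem 4.5** *Let $\mathcal F=\mathcal F_L^2$ and $d=1$. There is a universal constant $C$ such that, for every fixed design, all noise conditions (2) and $0<\delta<1/4$, a median of at most $C\log(1/\delta)$ linear estimates has radius at most $C\,\Omega(C\log(1/\delta))$. The weights and such a radius can be computed with a number of arithmetic operations and evaluations of the $\tau_k$ that is polynomial in $N$ and $\log(1/\delta)$.*

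*Proof:* Run the rounds of Section 3 with $m=2$ and $n\ge8$. Finite bias requires that linear functions be reproduced. Each round therefore only has to compare single observations at $x_0$ and pairs $x_k\ne x_l$. A pair has the interpolation weights

$$\alpha_k=\frac{\tilde x_l}{\tilde x_l-\tilde x_k},\qquad\alpha_l=\frac{\tilde x_k}{\tilde x_k-\tilde x_l},$$

and worst-case bias $L|\tilde x_k\tilde x_l|/2$. There are at most $N+4n$ rounds. Assume $\Delta<\infty$, and keep the notation of the proof of Theorem 4.2. We extract groups of rounds that have no block in common.

*Removing early uses.* Delete the first $\lfloor q\gamma_k/4\rfloor$ rounds that use $k$, for each $k$. Mass at least $2n$ remains. Blocks and their masses keep their original meaning. By (12), the remaining rounds in $\lambda_{k,0}$ have

$$|w_k^i|\le2a_k/\gamma_k. \tag{19}$$

*Colouring.* If a round lies in two blocks, call one of smaller mass its *leaf* and the other its *centre*. If it lies in only one block, that block is its leaf. Colour the blocks black or white, and keep the rounds whose leaf is white and whose centre, if any, is black. A random colouring keeps each round with probability at least $1/4$. The method of conditional expectations thus finds a colouring that keeps mass at least $n/2$.

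*Rounding.* Regard each white block $\lambda$ as a job whose size $p_\lambda$ is the mass of its kept rounds. These rounds assign the job fractionally to their centres. Rounds without a centre assign it to a private dummy machine.

By Shmoys and Tardos [18], a fractional assignment can be rounded in polynomial time to an integral one within its support. The load of each machine grows by at most the size of the largest job fractionally assigned to it. In our case, a black block $\lambda'$ has load at most $\nu(\lambda')$, and its jobs have size at most $\nu(\lambda')$.

We can therefore choose one kept round in each white block $\lambda$ with $p_\lambda>0$, and give it the new mass $p_\lambda$, so that every block $\lambda'$ carries new mass at most $2\nu(\lambda')$.

*Grouping.* The chosen rounds with a common centre form a star, and a chosen round without a centre is a star by itself. Different stars have no block in common. Each has new mass at most $2$, and the total is at least $n/2$. Combine stars greedily into groups of mass in $[1,3]$, discarding a remainder of mass less than $1$. The number $M$ of groups satisfies $n/8\le M\le4n$. In each group, average the estimates $\sum_k\alpha_k^iy_k$ according to the new masses. Let $\hat f$ be a median of these averages.

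*Error analysis.* In a given group, the averaged first parts have the form $X=\sum v_kz_k$, where the sum is over the blocks $\lambda_{k,0}$ of that group. Let $\ell_k\le2\gamma_k$ be the new mass of $\lambda_{k,0}$. Then $\sum\ell_k\le6$, and (19) gives $|v_k|\le2a_k\ell_k/\gamma_k$. Since $H(\theta x)\le\theta H(x)$ for $0\le\theta\le1$, (11) yields $EH(v_kz_k/4)\le\ell_k$.

Split each $v_kz_k/4$ according to whether its absolute value exceeds $1$, and centre both pieces. This gives $E|X|\le4(\sqrt6+12)<60$.

The variables $X$ of different groups are independent. For a universal $C_1$, the probability that at least $M/4$ of them exceed $C_1$ in absolute value is at most

$$2^M(60/C_1)^{M/4}\le\mathrm e^{-M}\le\mathrm e^{-n/8}.$$

Next apply (15) with $R=4608$ and $x=n/32\le M/4$. With probability at least $1-\mathrm e^{-n/128}$, fewer than $M/4$ groups involve a bad block.

When both favourable events occur, (10) and (14) show that more than half of the group averages are within $(1+R+C_1)\Delta$ of $f(x_0)$. So is their median. Take $n=\lceil128\log(2/\delta)\rceil$, and use (7) and Theorem 4.4. ∎

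## 5 Two Examples

**An irregular design.** Let $d=1$, $s=2$, and let all variances be at most $\sigma^2$. Place $n_0$ observations at $x_0$ and $n_1$ observations at each of $x_0\pm b$. Put

$$\Omega_0(K)=\min\{\sigma\tau(K/n_0),\ Lb^2/2+\sigma\tau(K/n_1)\}.$$

Then $\Omega_0(K/3)\le\Omega(K)\le\Omega_0(K)$. The upper bound holds because $f(x_0)$ exceeds the mean of $f(x_0\pm b)$ by at most $Lb^2/2$. For the lower bound, take $a=\Omega_0(K/3)$ and the parabola

$$f(x)=a-\min\{a,Lb^2/2\}(x-x_0)^2/b^2 .$$

Suppose that $n_1$ is very large and $Lb^2\gg\sigma$. Theorem 4.1 then shows three regimes.

1. While $\log(1/\delta)$ is at most of order $n_0$, the optimal radius has the Gaussian order $\sigma\sqrt{\log(1/\delta)/n_0}$.
2. It next grows as a power of $1/\delta$, with exponent of order $1/n_0$. Intervals of Gaussian length are then unattainable for any estimator.
3. It levels off at order $Lb^2$, where the distant observations take over.

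For comparison, a linear estimate with finite radius has weights that sum to one. Either it puts weight at least $1/2$ at $x_0$, so that (3) applies, or its bias is at least $Lb^2/4$. For $\delta\le1/8$, its radius is thus at least $\min\{\sigma/(4\sqrt{n_0\delta}),\,Lb^2/4\}$.

**Convexity alone is not enough.** Take distinct points and variances at most $1$. Let $\mathcal F$ consist of all functions with $f(x_0)=N^{-1/2}\sum_{k=1}^Nf(x_k)$. Then $\Omega(K)\le\sqrt K+K\mathrm e^{K/2}/\sqrt N$. We show that nevertheless $\rho(\delta)\ge1/(4\sqrt\delta)$ for $\delta\le1/8$ and all $N$.

Put $u=\sqrt{N/(4\delta)}$. Let $e_k=\pm u$ with probability $2\delta/N$ each, and $e_k=0$ otherwise. Draw the values $f(x_k)$, $k\ge1$, independently and uniformly from $\{u,2u,\dots,Mu\}$. Up to total variation $N/M$, the vectors $y$ and $e$ are independent.

The error of any estimator is a function of $y$ plus $N^{-1/2}\sum e_k$. The latter lies on a lattice of spacing $1/(2\sqrt\delta)$, and it takes no value with probability above $1-2\delta$. A radius below $1/(4\sqrt\delta)$ therefore fails with probability at least $2\delta-N/M$. Let $M\to\infty$.

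Taking $\delta$ small and then $N$ large shows that the upper bound in (9) cannot hold with one constant for all convex symmetric classes.

## 6 Extensions

### 6.1 One estimator for all confidence levels

We use the intersection argument of [8]. Let $\rho_n=1000\,m^{3/2}\Delta$ be the radius in Theorem 4.2 for the parameter $n$, and let $I_n$ be the corresponding closed interval. Find the least $n$ for which $\bigcap_{j\ge n}I_j$ is nonempty, and let $\check f$ be the point of this intersection closest to zero. If there is no such $n$, put $\check f=0$.

If $f(x_0)\in I_j$ for all $j\ge n$, then $\check f\in I_n$. Hence, for every $n\ge1$,

$$P\big(|\check f-f(x_0)|>2\rho_n\big)\le\sum_{j\ge n}2\mathrm e^{-j/4}\le10\,\mathrm e^{-n/4}.$$

A single estimator thus attains the upper bound in (9), with a larger $C$, for all $\delta$ simultaneously.

### 6.2 Other function classes

The MSE bound in [1] uses only a Taylor expansion at $x_0$. The corresponding class [2] consists of the functions with $|f(x)-P(x)|\le L|x-x_0|^s$ for some $P$ in an $m$-dimensional space of polynomials.

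A value $f(x_0)=a$ is compatible with the tolerances $t$ exactly when some such $P$ has $P(x_0)=a$ and $|P(x_k)|\le t_k+L|\tilde x_k|^s$ for all $k$. These are convex conditions in an affine space of dimension $m-1$, so Helly's theorem gives (6) with $A=1$. The same argument applies to any convex symmetric class of dimension $m$, including linear regression. For all these classes, (9) holds with $C$ depending only on $m$.

## 7 Conclusions

- For Hölder classes, fixed designs and independent noise under known convex moment bounds, the optimal guaranteed confidence interval is described by the modulus (5), up to constants in its value and argument. No regularity of the design is needed.
- Optimizing weights for the data at hand remains the right starting point. For high confidence, one optimizes many sparse weight vectors and combines the estimates nonlinearly.
- For the scalar problem of [1], a median of linear estimates suffices and is computable in polynomial time. For general $d$ and $s$ we do not have an efficient algorithm, and our constants are far too large for direct numerical use.

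The results apply conditionally to a random design that is independent of the noise. They do not cover regressors that contain past outputs.
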